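# An Elementary Derivation of the Relaxed Chebyshev Center

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the formula of Eldar, Beck, and Teboulle for the relaxed Chebyshev center (RCC) of an intersection of ellipsoids. The proof completes a square and minimizes a sum of squared constraint violations. It invokes no duality, separation, or minimax theorem. We assume that the intersection is nonempty and that the matrices of the ellipsoids have a positive definite sum; without these conditions the RCC is not defined. The formula then holds whenever its auxiliary convex program has an optimal solution, which is always the case if the intersection has an interior point. The same argument bounds the error caused by a suboptimal solution. For a model matrix of full column rank, we also obtain directly the relation between the RCC and the constrained least-squares (CLS) estimate.

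**Index Terms**—Bounded error estimation, Chebyshev center, constrained least-squares, semidefinite relaxation.

## I. INTRODUCTION

In bounded error estimation, the measurements and the prior information confine an unknown vector to a set. The estimate with the smallest worst-case error is the center of the smallest ball containing this set, known as its Chebyshev center. Computing it is NP-hard already for an intersection of balls [1], so tractable substitutes are of interest.

One such substitute is the relaxed Chebyshev center (RCC). It was introduced by Beck and Eldar [2] for two ellipsoids and extended to any number of ellipsoids by Eldar, Beck, and Teboulle [3]. The main result of the latter work, [3, Theorem III.1], expresses the RCC through a convex program with one weight per ellipsoid. Its derivation first applies a minimax theorem. It then appeals to strong duality for a program with a semidefinite constraint, and computes the dual with the help of a matrix multiplier. The computation is brief, but the essential step is left to the duality theorem.

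Several related derivations have appeared since. Xia, Yang, and Wang [1] treat intersections of balls by linear programming duality. Foucart and Liao [4] give a direct analysis for two ellipsoids, starting from the S-procedure form of the relaxation, in which the weights are already present. Tang, Lasserre, and Yang [5] extend the RCC to polynomial constraints using Sion's minimax theorem.

In this paper, we prove the general formula from first principles. The idea is to fix the objective of the relaxation in advance at the value predicted by the weights. This leaves only a feasibility question. We minimize the sum of the squared constraint violations, and a single comparison point, built from one eigenvector, shows that the minimum is zero. No matrix multiplier or stationarity equation appears, and this step needs no strict feasibility.

Both of our tools are classical. Completing the square in a weighted sum of ellipsoidal constraints is the standard bounding ellipsoid technique [6], whose connection with semidefinite relaxation is studied in [7]. Least-squares residuals serve as multipliers in elementary proofs of the Lagrange multiplier rule [8], Farkas' lemma [9], and Gordan's theorem [10], and our minimization step adapts that idea. Our change of variables parallels the description of the exact Chebyshev center as the mean of a distribution of maximal variance [11]. The contribution here is the way these tools are combined; no result of the cited papers is used in the proofs.

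Section II defines the RCC, and Section III proves the formula. Section IV deduces the minimax property and feasibility of the RCC. The constrained least-squares (CLS) estimate is treated in Section V.

## II. THE CHEBYSHEV CENTER AND ITS RELAXATION

Inequalities between vectors are componentwise, and $a_+$ is the vector with components $\max(a_i,0)$. For symmetric matrices, $B\succeq C$ ($B\succ C$) indicates that $B-C$ is positive semidefinite (definite). We use the fact that $\mathrm{Tr}(BS)\ge \mathrm{Tr}(CS)$ when $B\succeq C$ and $S\succeq0$.

Suppose that $x\in\mathbb R^m$ is observed through $y=Ax+w$, where $\|w\|^2\le\rho$. Let

$$f_i(x)=x^TQ_ix+2g_i^Tx+d_i,\qquad Q_i\succeq 0,\quad 0\le i\le k,$$

where $f_0(x)=\|y-Ax\|^2-\rho$ and the other functions describe the prior set $\mathcal C=\{x: f_i(x)\le0,\ 1\le i\le k\}$. The possible values of $x$ form the set

$$\mathcal Q=\{x: f_i(x)\le 0,\ 0\le i\le k\},$$

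whose Chebyshev center solves $\min_z\max_{x\in\mathcal Q}\|z-x\|^2$.

The relaxation in [3] replaces $xx^T$, in both the objective and the constraints, by a matrix $\Delta\succeq xx^T$. We write $\Delta=xx^T+S$ and define the vector $h(x,S)\in\mathbb R^{k+1}$ by

$$h_i(x,S)=f_i(x)+\mathrm{Tr}(Q_iS).$$

Each $h_i$ is convex in $(x,S)$. The relaxed set is

$$\mathcal T=\{(x,S): S\succeq0,\ h(x,S)\le0\},$$

and the relaxed minimax problem [3, (13)] reads

$$\min_z\max_{(x,S)\in\mathcal T}\left\{\|z-x\|^2+\mathrm{Tr}(S)\right\}.\tag{1}$$

Exchanging the minimum and the maximum gives [3, (15)], which in our variables is

$$\max_{(x,S)\in\mathcal T}\mathrm{Tr}(S).\tag{2}$$

As in [3, Theorem III.1], the RCC is the $x$-part of a solution of (2). We do not assume that the exchange is valid; this will follow in Section IV.

Our standing assumptions are

$$\mathcal Q\ne\emptyset,\qquad \sum_{i=0}^kQ_i\succ0.\tag{3}$$

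The second holds, for example, if $A^TA$ is invertible. Both are necessary for (2) to have a solution. Indeed, $(x,S)\in\mathcal T$ implies $x\in\mathcal Q$, because $f_i(x)\le h_i(x,S)$. If $\sum_iQ_i$ is singular, then some $v\ne0$ satisfies $Q_iv=0$ for all $i$, and adding positive multiples of $vv^T$ to $S$ makes (2) unbounded. Thus (3) covers every instance in which the RCC is defined.

## III. REPRESENTATION OF THE RCC

For $\alpha\in\mathbb R^{k+1}$, let

$$Q(\alpha)=\sum_{i=0}^k\alpha_iQ_i,\qquad g(\alpha)=\sum_{i=0}^k\alpha_ig_i,\qquad d(\alpha)=\sum_{i=0}^k\alpha_id_i.$$

We call $\alpha$ *admissible* if $\alpha\ge0$ and $Q(\alpha)\succeq I$. Admissible vectors exist by (3). For each of them define

$$c(\alpha)=-Q(\alpha)^{-1}g(\alpha),\qquad R(\alpha)=g(\alpha)^TQ(\alpha)^{-1}g(\alpha)-d(\alpha).$$

The program for the weights [3, (18)] is

$$r=\inf\{R(\alpha):\alpha\text{ admissible}\}.\tag{4}$$

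Completing the square gives, for every admissible $\alpha$, every $x$, and every $S\succeq0$,

$$\begin{aligned}\alpha^Th(x,S)&=(x-c(\alpha))^TQ(\alpha)(x-c(\alpha))+\mathrm{Tr}(Q(\alpha)S)-R(\alpha)\\ &\ge\|x-c(\alpha)\|^2+\mathrm{Tr}(S)-R(\alpha).\end{aligned}\tag{5}$$

In particular, $R(\alpha)=\max_x\{-\sum_i\alpha_if_i(x)\}$ is a maximum of linear functions, so (4) is a convex program. Choosing $x\in\mathcal Q$ shows that $r\ge0$.

*Theorem III.1:* Assume (3). Then problem (2) has a solution, and its optimal value is $r$. All solutions have the same $x$-part $\hat x_{\rm RCC}$, and

$$\|\hat x_{\rm RCC}-c(\alpha)\|^2\le R(\alpha)-r\quad\text{for every admissible }\alpha.\tag{6}$$

In particular, every optimal solution $\alpha$ of (4) gives

$$\hat x_{\rm RCC}=-\left(\sum_{i=0}^k\alpha_iQ_i\right)^{-1}\left(\sum_{i=0}^k\alpha_ig_i\right).\tag{7}$$

Such an $\alpha$ exists if $\mathcal Q$ has an interior point, as is assumed in [3].

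*Proof:* By (5), for every admissible $\alpha$,

$$\|x-c(\alpha)\|^2+\mathrm{Tr}(S)\le R(\alpha)\quad\text{for all }(x,S)\in\mathcal T.\tag{8}$$

Hence $\mathrm{Tr}(S)\le r$ on $\mathcal T$. To find a point where equality holds, minimize $\|h(x,S)_+\|^2$ over the closed convex set

$$\mathcal D=\{(x,S):x\in\mathbb R^m,\ S\succeq0,\ \mathrm{Tr}(S)=r\}.$$

A minimizer $p\in\mathcal D$ exists, since $S$ ranges over a compact set and (5), with any fixed admissible $\alpha$, shows that $\|h(x,S)_+\|\to\infty$ as $\|x\|\to\infty$. Let $\beta=h(p)_+$. We show that $\beta=0$.

Let $\lambda\ge0$ be the smallest eigenvalue of $Q(\beta)$, with unit eigenvector $v$. Consider $p'=(x',rvv^T)\in\mathcal D$ and $u=h(p')$, where $x'$ is chosen as follows.

- If $\lambda>0$, then $\beta/\lambda$ is admissible, and we take $x'=c(\beta/\lambda)$. The identity in (5) gives $\beta^Tu=\lambda\,(r-R(\beta/\lambda))\le0$.
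- If $\lambda=0$, we take any $x'\in\mathcal Q$. Then $\beta^Tu=\sum_i\beta_if_i(x')\le0$.

For $0<t\le1$, convexity gives $h((1-t)p+tp')\le(1-t)\beta+tu$. Since $a\le b$ implies $\|a_+\|\le\|b\|$, the minimality of $p$ yields

$$\|\beta\|^2\le\|(1-t)\beta+tu\|^2\le(1-t)^2\|\beta\|^2+t^2\|u\|^2.$$

Thus $(2-t)\|\beta\|^2\le t\|u\|^2$, and letting $t\to0$ gives $\beta=0$.

It follows that $p\in\mathcal T$, so the maximum in (2) is attained and equals $r$. Substituting any solution of (2) into (8) gives (6), and hence (7). By (6), the $x$-part of every solution is the limit of $c(\alpha)$ along a fixed minimizing sequence for (4), so it is unique.

Finally, suppose that $\mathcal Q$ has an interior point. Discard any $f_i$ that is identically zero, since its weight has no effect. The product of the remaining polynomials cannot vanish on an open set, so some $x_0\in\mathcal Q$ has $f_i(x_0)<0$ for all $i$. By (5), $R(\alpha)\ge\sum_i\alpha_i|f_i(x_0)|$. The continuous function $R$ therefore has bounded level sets in the closed set of admissible vectors, and attains its minimum. ∎

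Inequality (6) shows that solving (4) to within $\varepsilon$ determines the RCC to within $\sqrt\varepsilon$. It also applies when optimal weights do not exist. For example, let $f_0(x)=x_1^2$ and $f_1(x)=(x_1-1)^2+x_2^2-1$ on $\mathbb R^2$. The admissible vectors are those with $\alpha_0\ge0$ and $\alpha_1\ge1$, and $R(\alpha)=\alpha_1^2/(\alpha_0+\alpha_1)$. The infimum $r=0$ is not attained, yet $c(\alpha)=(\alpha_1/(\alpha_0+\alpha_1),0)^T$ tends to $\hat x_{\rm RCC}=0$ along every minimizing sequence.

## IV. MINIMAX PROPERTY AND FEASIBILITY OF THE RCC

We now recover the equivalence of (1) and (2), which is obtained in [3] from a minimax theorem, together with [3, Proposition IV.2].

*Proposition IV.1:* Assume (3). Then $\hat x_{\rm RCC}$ is the unique solution of (1), the optimal value of (1) is $r$, and $\hat x_{\rm RCC}\in\mathcal Q$.

*Proof:* The closed set $\mathcal T$ is bounded by (8), so the inner maximum in (1) exists. Denote it by $\psi(z)$. Evaluating the objective at a solution of (2) gives

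$$\psi(z)\ge\|z-\hat x_{\rm RCC}\|^2+r.$$

Passing to the limit in (8) along a minimizing sequence for (4) gives $\psi(\hat x_{\rm RCC})\le r$. These two inequalities prove the first two claims. The third holds because the $x$-part of every point of $\mathcal T$ lies in $\mathcal Q$. ∎

## V. RELATION WITH THE CLS ESTIMATE

Suppose that $Q_0=A^TA\succ0$. The CLS estimate $\hat x_{\rm CLS}$ is the unique minimizer of $f_0$ over $\mathcal C$. It is shown in [3, Theorem V.1] that this estimate results from relaxing only the noise constraint, that is, from replacing $\mathcal T$ by

$$\mathcal V=\{(x,S):x\in\mathcal C,\ S\succeq0,\ h_0(x,S)\le0\}\supseteq\mathcal T.$$

This result also follows from an inequality of the form (8). Here the point of equality is explicit.

*Theorem V.1:* Assume that $\mathcal Q\neq\emptyset$ and that the smallest eigenvalue $\mu$ of $A^TA$ is positive. Then $\hat x_{\rm CLS}$ is the unique solution of (1) with $\mathcal V$ in place of $\mathcal T$, and the optimal value is $s=-f_0(\hat x_{\rm CLS})/\mu$. Moreover,

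$$s\ge r+\|\hat x_{\rm RCC}-\hat x_{\rm CLS}\|^2.\tag{9}$$

*Proof:* Write $\hat x=\hat x_{\rm CLS}$. Since $\mathcal Q\ne\emptyset$, we have $s\ge0$. For $x\in\mathcal C$, the derivative of $f_0$ at $\hat x$ in the direction $x-\hat x$ is nonnegative, so

$$f_0(x)\ge-\mu s+\mu\|x-\hat x\|^2.$$

Adding $\mathrm{Tr}(Q_0S)\ge\mu\mathrm{Tr}(S)$, we obtain

$$\|x-\hat x\|^2+\mathrm{Tr}(S)\le s\quad\text{for all }(x,S)\in\mathcal V.\tag{10}$$

If $v$ is a unit eigenvector of $Q_0$ for $\mu$, then $(\hat x,svv^T)\in\mathcal V$. The inner maximum is therefore at least $\|z-\hat x\|^2+s$ at every $z$, while by (10) it is at most $s$ at $z=\hat x$. This identifies the solution and the optimal value. Substituting a solution of (2) into (10) gives (9). ∎

All of the proofs above apply to complex data. One replaces transposes of complex quantities by conjugate transposes and $2g_i^Tx$ by $2\,\mathrm{Re}(g_i^*x)$, and regards each $f_i$ as a polynomial in the real and imaginary parts of $x$. The vectors $h$, $\alpha$, $\beta$, and $u$ remain real.

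## VI. CONCLUSION

We derived the representation of the RCC from one quadratic inequality and one least-squares problem. The inequality bounds the relaxation by the optimal value of the program for the weights, and the least-squares problem produces a point that attains this bound. The formula for the center, its uniqueness, its minimax property, and an error bound for suboptimal weights then follow by substitution. Beyond the conditions (3), which are needed to define the RCC, an interior point is used only to ensure that optimal weights exist.

## REFERENCES

[1] Y. Xia, M. Yang, and S. Wang, "Chebyshev center of the intersection of balls: Complexity, relaxation and approximation," arXiv:1901.07645, 2019.

[2] A. Beck and Y. C. Eldar, "Regularization in regression with bounded noise: A Chebyshev center approach," *SIAM J. Matrix Anal. Appl.*, vol. 29, no. 2, pp. 606–625, 2007.

[3] Y. C. Eldar, A. Beck, and M. Teboulle, "A minimax Chebyshev estimator for bounded error estimation," *IEEE Trans. Signal Process.*, vol. 56, no. 4, pp. 1388–1397, Apr. 2008.

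[4] S. Foucart and C. Liao, "S-procedure relaxation: A case of exactness involving Chebyshev centers," arXiv:2310.09677, 2023.

[5] Y. Tang, J.-B. Lasserre, and H. Yang, "Uncertainty quantification of set-membership estimation in control and perception: Revisiting the minimum enclosing ellipsoid," arXiv:2311.15962, 2023.

[6] C. Durieu, É. Walter, and B. Polyak, "Multi-input multi-output ellipsoidal state bounding," *J. Optim. Theory Appl.*, vol. 111, no. 2, pp. 273–303, 2001.

[7] Z. Wang, X. Shen, and Y. Zhu, "On equivalence and computational efficiency of the major relaxation methods for minimum ellipsoid containing the intersection of ellipsoids," arXiv:1804.00106, 2018.

[8] E. J. McShane, "The Lagrange multiplier rule," *Amer. Math. Monthly*, vol. 80, no. 8, pp. 922–925, 1973.

[9] A. Dax, "An elementary proof of Farkas' lemma," *SIAM Rev.*, vol. 39, no. 3, pp. 503–507, 1997.

[10] L. Contesse, J.-B. Hiriart-Urruty, and J.-P. Penot, "Least squares solutions of linear inequality systems: A pedestrian approach," *RAIRO Oper. Res.*, vol. 51, no. 3, pp. 567–575, 2017.

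[11] T. Lim and R. J. McCann, "Geometrical bounds for the variance and recentered moments," arXiv:2001.11851, 2020.
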